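# Barrier Feedback for Parabolic PDE–ODE Cascades: Safe Regulation versus Tower-Exponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ODE in controllable form is driven through a reaction–diffusion PDE, and its output must stay positive. We ask what happens if safety is enforced by adding to the nominal boundary controller a memoryless barrier $\phi$ of the output alone. The barrier is nonnegative, nonincreasing, and inactive away from the constraint. Although the relative degree is infinite, it protects every initial state with positive output if and only if $\limsup_{y\downarrow0}y\log\phi(y)=\infty$. We then combine any such safe barrier with any exponentially stabilizing bounded linear state feedback, whose closed-loop impulse response we denote by $g$. If $g$ takes a negative value, an open set of solutions grows at least like a tower of exponentials of height linear in time. If $g\ge0$ and the rightmost poles are not a mixture of real and nonreal ones, all solutions are bounded, and shrinking the barrier more slowly than the nominal decay regulates them exponentially. This yields global safe regulation without identification for any compact set of plants with known control direction, and by output feedback for a known plant.

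## 1 Introduction

### 1.1 Safe boundary control of PDE–ODE cascades

Backstepping stabilizes reaction–diffusion equations from the boundary [2] and compensates diffusion in the input path of an ODE [3]. Combined with non-overshooting design [4], it gives safe controllers for the Stefan model [5] and for hyperbolic PDE–ODE systems [6]. The output-feedback design in [6] builds explicit bounds on the estimation error into the controller.

The closest work is that of Jiang and Wang [1]. They keep the output of a parabolic PDE–ODE cascade nonnegative by adding an open-loop signal $\delta(t)=Me^{-ct}$ to a backstepping law with real poles. The amplitude $M$ and the ODE gains are computed from the initial state, and two unknown parameters are identified from full-state data.

This suggests closing the loop around $\delta$. *Can the safety signal be generated from the present output alone, and which nominal controllers tolerate such a signal?*

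### 1.2 Barrier feedback and safety filters

A feedback that becomes singular at a shrinking constraint is the central idea of funnel control [7, 8], and we borrow it. Its versions for the boundary-controlled heat equation use collocated inputs and outputs [9, 10]. The model-free barrier functions of [11] require a finite relative degree and output derivatives. Neither structure is available here. Weighing a nonlinearity against the small-time behavior of a kernel, as we do, is familiar from uniqueness theory for Volterra equations [12].

Safety filters can destabilize stable linear ODEs. Conditions for unbounded trajectories are given in [13], and a frequency-domain stability test in [14]. In the plane, [15] shows that recovery from large states under a nonminimum-phase constraint requires a non-oscillatory nominal loop. The filtered loops of [13] are piecewise affine, so they diverge at most exponentially. The plant considered here has no zeros, and its instability is caused by diffusion.

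### 1.3 Main contribution

1) Compared with [9–11], we treat a non-collocated output of infinite relative degree. Theorem 1 identifies exactly which monotone barriers are safe, for any globally Lipschitz nominal feedback and bounded time-varying reaction and ODE coefficients.

2) The main result, Theorem 2, is a necessary and sufficient condition for a stabilizing linear loop to tolerate a safe barrier: its impulse response must be nonnegative. Sufficiency assumes that real and nonreal poles do not tie for the largest real part. When the impulse response changes sign, we prove tower-exponential growth, with the exact rate for an explicit barrier. We know of no earlier result of this kind.

3) Compared with [1], Theorem 3 needs no identifier and no tuning to the initial state, and all coefficients may be uncertain within a known compact set. For a known plant it also gives output feedback with no bound on the initial estimation error.

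### 1.4 Notation

The state is $X=(Y,u)\in\mathcal H=\mathbb R^n\times L^2(0,1)$, and $\mathbf e_i$ is the state with $y_i=1$ and all other components zero. A hat denotes the Laplace transform and $*$ denotes convolution on $[0,t]$. Constants $C$ may change from line to line. We put $\omega_j=\pi/2+j\pi$ and
$$E_0=1,\qquad E_{j+1}=e^{E_j},\qquad \log^*x=\min\{j\ge0:x\le E_j\}.$$

## 2 Problem Formulation

We study the plant of [1] with an added disturbance $d$:
$$\dot y_i=y_{i+1}\ \ (i<n),\qquad \dot y_n=\sum_{i=1}^nI_iy_i+b\,u(0,t)+d(t),\tag{1}$$
$$u_t=\varepsilon u_{xx}+\lambda u,\qquad u_x(0,t)=0,\qquad u(1,t)=U(t),\tag{2}$$
where $n\ge2$, $\varepsilon>0$ and $b>0$. Solutions are mild solutions, continuous in $\mathcal H$. Throughout, $a=1/(4\varepsilon)$.

For a design rate $\rho\ge0$, the controller is
$$U=U_0(t,X)+\delta(t),\qquad \delta(t)=e^{-\rho t}\phi\big(e^{\rho t}y_1(t)\big).\tag{3}$$
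The following two assumptions are always in force.

**Assumption 1.** $X(0)\in\mathcal H$ and $y_1(0)>0$.

**Assumption 2.** The barrier $\phi:(0,\infty)\to[0,\infty)$ is locally Lipschitz, nonincreasing, and zero on $[1,\infty)$.

We measure the strength of the barrier by
$$k_\phi=\limsup_{\xi\downarrow0}\ \xi\log(1+\phi(\xi))\in[0,\infty].$$
Logarithmic and power barriers have $k_\phi=0$. An example with $k_\phi=\infty$ is
$$\phi_*(\xi)=\max\{e^{1/\xi^2}-e,\,0\}.$$

**Control objective.** *Safety* means that the solution exists for all time with $y_1>0$. *Safe regulation at rate $\rho$* means that, for some $\eta,C>0$ depending on the solution,
$$y_1(t)\ge\eta e^{-\rho t},\qquad \|X(t)\|+|U(t)|\le Ce^{-\rho t},\qquad t\ge0.\tag{4}$$
For $\rho=0$ the barrier is time-invariant, and (4) means boundedness with a positive safety margin.

## 3 Safety of the Barrier Feedback

In this section the coefficients other than $\varepsilon$ may vary.

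**Assumption 3.** The functions $\lambda(x,t)$, $I_i(t)$, $b(t)$ and $d(t)$ are bounded and measurable, and $\inf b>0$. The map $U_0$ is measurable in $t$ and globally Lipschitz in $X$, uniformly in $t$, and $U_0(\cdot,0)$ is bounded.

### 3.1 Short-time response of the cascade

For $\lambda=0$, the response of (2) to a unit impulse in $U$ is
$$G(x,t)=2\varepsilon\sum_{j\ge0}(-1)^j\omega_je^{-\varepsilon\omega_j^2t}\cos(\omega_jx)\ge0,$$
and $\|G(\cdot,t)\|\le Ct^{-3/4}$. Its trace $p=G(0,\cdot)>0$ is the derivative of the function $D$ in [1]. The method of images gives
$$p(t)=\frac1{\sqrt{\pi\varepsilon t^3}}\sum_{j\ge0}(-1)^j(2j+1)e^{-a(2j+1)^2/t}.$$
Let $p_j$, $j\ge1$, be the $j$-fold integral of $p$ from $0$. Each $p_j$ is increasing, and
$$\lim_{t\downarrow0}\big(-t\log p_j(t)\big)=a.\tag{5}$$

Since $t^{-3/4}$ is locally integrable, the contraction principle gives a unique maximal solution of (1)–(3) with $y_1>0$, defined on $[0,T_{\max})$. The feedback is globally Lipschitz on each set $\{y_1\ge\eta\}$ with $\eta>0$. Hence $T_{\max}<\infty$ implies $\liminf_{t\uparrow T_{\max}}y_1(t)=0$.

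The next lemma shows that the nominal feedback cannot cancel the barrier over a short time, however large $\delta$ becomes.

**Lemma 1.** *Under Assumption 3 there are $\ell_0,C_1>0$, independent of the solution, such that for $0\le t_1\le t<\min\{t_1+\ell_0,T_{\max}\}$ and $i=1,2$,*
$$C_1^{-1}J_i(t)-W(t)\le y_i(t)-y_i(t_1)\le C_1J_i(t)+W(t),\tag{6}$$
*where*
$$J_i(t)=\int_{t_1}^tp_{n+1-i}(t-s)\delta(s)\,ds,\qquad W(t)=C_1(1+\|X(t_1)\|)(t-t_1)^{3/4}.$$

*Proof.* Shift $t_1$ to $0$ and take $t\le1$. Let $X^V$ be the response from rest to an input $V$, with $d=0$. Then $X=X^{\rm free}+X^{U_0}+X^\delta$, where $X^{\rm free}$ is generated by $X(0)$ and $d$. Since $|u^{\rm free}(0,t)|\le Ct^{-1/4}\|X(0)\|$,
$$|Y^{\rm free}(t)-Y(0)|\le C(1+\|X(0)\|)t^{3/4}.$$

For $V\ge0$, the maximum principle gives $C^{-1}G*V\le u^V\le C\,G*V$. A unit impulse at time $s$ in the last equation of (1) produces $y_i(t)=(1+O(t-s))(t-s)^{n-i}/(n-i)!$. On a short enough window, therefore,
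$$C^{-1}p_{n+1-i}*V\le y_i^V\le C\,p_{n+1-i}*V,\qquad \|X^V\|\le C\,t^{-3/4}*V.\tag{7}$$
Splitting a general $V$ into positive and negative parts gives the same upper bounds for $|y_i^V|$ and $\|X^V\|$, with $|V|$ in place of $V$.

We have $|U_0|\le C(1+\|X\|)$. The singular Gronwall inequality [16, Lemma 7.1.1] then yields
$$|U_0|\le C(1+\|X(0)\|)+C\,t^{-3/4}*\delta .$$
Because $p_j$ is increasing, $p_j*t^{-3/4}\le4\ell_0^{1/4}p_j$ on $[0,\ell_0]$. Thus
$$|y_i^{U_0}(t)|\le C(1+\|X(0)\|)t+C\ell_0^{1/4}J_i(t).$$
For small $\ell_0$, the last term is at most half the lower bound (7) for $y_i^\delta$. This proves (6). ∎

### 3.2 Result on safety

**Theorem 1.** *Under Assumptions 1–3, all solutions of (1)–(3) are safe if and only if $k_\phi=\infty$. More precisely:*

1) *If $T=T_{\max}<\infty$, then*
$$4\varepsilon k_\phi e^{-\rho T}\le\limsup_{t\uparrow T}\frac{y_1(t)}{T-t}<\infty .$$

2) *Let $v>w>4\varepsilon k_\phi$. Fix $y_2(0)=-v$ and arbitrary $y_3(0),\dots,y_n(0),u(\cdot,0)$. If $y_1(0)$ is small enough, the output reaches zero by time $y_1(0)/w$, with $\dot y_1\le-w$ throughout.*

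*Proof.* (1) Fix $t_1<T$ with $T-t_1<\ell_0$. By (6), $y_2\ge-V$ on $[t_1,T)$ for some $V>0$. Integrating up to times at which $y_1$ tends to zero gives $y_1(t)\le V(T-t)$. So the upper limit is finite, and (6) shows that $J_1$ is bounded. By monotone convergence,
$$\int_{t_1}^Tp_n(T-s)\delta(s)\,ds<\infty.\tag{8}$$

Suppose the lower bound fails. Then there are $w>0$ and $k$ with $aw<k<k_\phi$ such that $e^{\rho t}y_1(t)\le w(T-t)$ near $T$. Choose $\xi_j\downarrow0$ with $\phi(\xi_j)\ge e^{k/\xi_j}$. By monotonicity of $\phi$ and (5), the integral (8) is at least
$$e^{-\rho T}\phi(\xi_j)\,p_{n+1}(\xi_j/w)\ge\exp\frac{k-aw+o(1)}{\xi_j}\longrightarrow\infty,$$
a contradiction.

(2) Choose $k\in(k_\phi,aw)$, so that $\phi(\xi)\le Ce^{k/\xi}$ for all $\xi>0$. Suppose that $t<\min\{\ell_0,T_{\max}\}$ and $y_2\le-w$ on $[0,t]$. Then $y_1(s)\ge w(t-s)$ for $s\le t$, and hence
$$J_2(t)\le C\int_0^tp_{n-1}(r)e^{k/(wr)}dr .$$
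By (5), this bound is finite and tends to zero with $t$. So there is $t_*\in(0,\ell_0)$, independent of $y_1(0)\le1$, such that (6) improves the hypothesis to $y_2(t)<-w$ whenever $t\le t_*$. By continuity, $y_2<-w$ on $[0,\min\{t_*,T_{\max}\})$. The claim follows when $y_1(0)<wt_*$. ∎

**Remark 1.** The nominal law need not stabilize the plant, and $U_0=0$ is allowed. The state feedback in the adaptive controller of [1] is also allowed, whatever its parameter estimates, since between updates it is a maximum of a bounded family of linear functionals.

## 4 Regulation and Divergence

From now on the coefficients are constant and $k_\phi=\infty$.

### 4.1 The nominal loop

Let
$$U_0=\mathcal KX+e(t),\qquad \mathcal KX=\int_0^1\psi(x)u(x,t)\,dx+\sum_{i=1}^nK_iy_i,\tag{9}$$
where $\psi\in L^2(0,1)$. The signals $d$ and $e$ are measurable and satisfy $|d(t)|+|e(t)|\le Ce^{-\rho t}$. All solutions are safe by Theorem 1.

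Put $P(s)=s^n-\sum_iI_is^{i-1}$ and $q=\sqrt{(s-\lambda)/\varepsilon}$. From rest, $\hat u(x)=\hat u(0)\cosh(qx)$ and $P\hat y_1=b\hat u(0)$. Hence the impulse response $g$ from $\delta$ to $y_1$ has transform $\hat g=b/\chi$, where
$$\chi(s)=P(s)\Big[\cosh q-\int_0^1\psi(x)\cosh(qx)\,dx\Big]-b\sum_{i=1}^nK_is^{i-1}.\tag{10}$$
The zeros of the entire function $\chi$ are the *nominal poles*. We say that there is a *tie* if the poles of largest real part include both a real and a nonreal one.

**Assumption 4.** All nominal poles satisfy $\operatorname{Re}s<-\rho$.

**Lemma 2.** *Under Assumption 4:*

1) *The state is*
$$X=\mathcal T(\cdot)X(0)+(\mathcal T\mathbf e_n)*d+\Gamma*(\delta+e),\tag{11}$$
*where $\|\mathcal T(t)\|\le Ce^{-\rho_1t}$ and $\|\Gamma(t)\|\le Ct^{-3/4}e^{-\rho_1t}$ for some $\rho_1>\rho$. The first two components of $\Gamma$ are $g$ and $\dot g$.*

2) *Near $t=0$, $g$ and $\dot g$ lie between positive constant multiples of $p_n$ and $p_{n-1}$, respectively.*

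3) *The function $g$ is real analytic on $(0,\infty)$.*

4) *If $g\ge0$ and there is no tie, then for some $\kappa,L>0$,*
$$g(t)>0\quad\text{and}\quad\dot g(t)\ge-\kappa g(t),\qquad t\ge L.\tag{12}$$

*Proof.* See Appendix A. ∎

Set $y=e^{\rho t}y_1$, $\beta=e^{\rho t}\delta$ and $h=e^{\rho t}g$. The closed loop becomes the Volterra equation
$$y=f+h*\beta,\qquad\beta=\phi(y),\tag{13}$$
where $f$ and $\dot f$ are bounded. Since $h(0)=0$, also $\dot y=\dot f+\dot h*\beta$.

Fix $C_0\ge1$ such that $|h|,|\dot h|\le C_0$, and such that $|f|,|\dot f|\le C_0\|X(0)\|$ when $d=e=0$. Fix $\ell\in(0,1)$ such that $h,\dot h>0$ on $(0,\ell]$. By Lemma 2, the limit (5) holds for $h$, $\dot h$ and $\int_0^th$.

### 4.2 Nonnegative impulse response

The difficulty is that earlier pushes of the barrier can send the output back toward the constraint at high speed. We bound these pushes using the present output.

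**Lemma 3.** *If $g\ge0$ and (12) holds, then $\inf_{t\ge0}y(t)>0$.*

*Proof.* Let $|f|,|\dot f|\le R$. We first show that for each $V>0$ there is $\eta(V)>0$ such that
$$t\ge\ell\ \text{ and }\ \dot y\ge-V\text{ on }[t-\ell,t]\quad\Longrightarrow\quad y(t)\ge\eta(V).\tag{14}$$
Since $k_\phi=\infty$, there is $\xi<\min\{1,2V\ell\}$ with
$$\phi(\xi)\int_0^{\xi/(2V)}h>R+1.$$
If $y(t)\le\xi/2$, then $y\le\xi$ on $[t-\xi/(2V),t]$. Equation (13) and $h\ge0$ would give $y(t)>1$, which is impossible. So $\eta(V)=\xi/2$ works.

Condition (12) also holds for $h$. Enlarge $L$ to an integer multiple of $\ell$. Consider any $T\ge3L$ with $y(T)\le1$. All constants below are independent of $T$. By (13),
$$\int_0^Th(T-s)\beta(s)\,ds\le R+1.\tag{15}$$
For $t\in[T-2L,T]$ and $s\le T-3L$, condition (12) gives
$$\dot h(t-s)\ge-\kappa h(t-s)\ge-\kappa e^{2\kappa L}h(T-s).$$
Inputs on $[t-\ell,t]$ contribute nonnegatively to $\dot y(t)$. Together with (15), this yields
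$$\dot y(t)\ge-C-C_0\int_{T-3L}^{t-\ell}\beta,\qquad t\in[T-2L,T].\tag{16}$$

Put $T_j=T-L+j\ell$. Since $\min_{[L,3L]}h>0$, (15) bounds $\int_{T-3L}^{T_0}\beta$. Suppose that $\int_{T-3L}^{T_j}\beta$ has been bounded for some $j<L/\ell$. Then (16) gives $\dot y\ge-V_j$ on $[T-2L,T_{j+1}]$, and (14) gives $y\ge\eta(V_j)$ on $[T_j,T_{j+1}]$. Hence $\int_{T_j}^{T_{j+1}}\beta\le\ell\phi(\eta(V_j))$, which continues the induction.

After $L/\ell$ steps we obtain a positive lower bound on $y(T)$ that is independent of $T$. On $[0,3L]$, the function $y$ is continuous and positive. ∎

### 4.3 Sign-changing impulse response

Now let $d=e=0$ and suppose that
$$t_0=\inf\{t>0:g(t)<0\}<\infty .$$
Then $t_0>\ell$, and by analyticity $t_0$ is a zero of $h$ of odd order $\nu$. There are $c_1\in(0,1]$ and $r_0\in(0,\ell/2)$ such that, for $0<r\le r_0$,
$$\max\{h(r),\dot h(r)\}\le e^{-a/(2r)},\qquad \int_0^rh\ge e^{-2a/r},\qquad c_1r^{\nu+1}\ge e^{-a/(4r)},\tag{17}$$
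$$\int_\sigma^{\sigma+r}h\ge e^{-a/(4r)}\qquad(8r\le\sigma\le t_0-r),\tag{18}$$
$$h(\sigma)-h(\sigma')\ge c_1(\sigma'-\sigma)^\nu\qquad(t_0-r_0\le\sigma\le\sigma'\le t_0+r_0).\tag{19}$$

Indeed, (17) follows from (5), and (19) follows from $-\dot h(t)\ge C^{-1}|t-t_0|^{\nu-1}$ near $t_0$. If $\sigma+r\le\ell$, the integral in (18) is at least $rh(8r)=e^{-(a/8+o(1))/r}$. Otherwise it is at least a constant times a fixed power of $r$, because on $[\ell/2,t_0]$ the function $h$ is nonnegative with finitely many zeros, each of finite order.

Define the accumulated effort and the output predicted if the barrier is switched off at time $S$:
$$m(S)=\|X(0)\|+\int_0^S\beta,\qquad F_S(t)=f(t)+\int_0^Sh(t-s)\beta(s)\,ds.$$
For $t\ge S$ we have $|F_S(t)|,|\dot F_S(t)|\le C_0m(S)$.

Write $M=m(S)$ and $r_M=M^{-1/(2\nu)}$. We call $S$ a *fast entry of size $M$* if
$$\dot F_S\le-1\ \text{ on }[S,S+r_M],\qquad F_S(S+r_M)\le-1.\tag{20}$$

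**Lemma 4.** *There is $M_*$ such that every fast entry $S$ of size $M\ge M_*$ is followed by a fast entry $S'$ of size $M'$ with $y(S')=1$ and*
$$t_0<S'-S<t_0+9r_M,\qquad M'\ge\exp\Big(\frac a4M^{1/(2\nu)}\Big),\qquad y(S+\ell)\ge\frac{h(\ell/2)}4M'.$$
*If $\phi=\phi_*$ and $y(S)=1$, then also $M'\le\exp(CM^2)$.*

*Proof.* Put $B=e^{a/(4r_M)}$, which exceeds any fixed power of $M$ when $M$ is large. In particular we may assume $10r_M\le r_0$ and $B>C_0M+1$.

*Step 1: braking requires a pulse whose height is exponential in its inverse width.* We have $\dot y(S)=\dot F_S(S)<0$. Let $T$ be the first zero of $\dot y$ in $(S,S+r_M]$, or $T=S+r_M$ if there is none. By (20) and $y>0$, one of the integrals
$$\int_S^T\dot h(T-s)\beta(s)\,ds,\qquad\int_S^Th(T-s)\beta(s)\,ds$$
is at least $1$. By (17) and $T-S<1$, there is $r\in(0,T-S]$ with $\beta(T-r)\ge e^{a/(2r)}$. Since $y$ decreases on $[S,T]$, the function $\beta$ is nondecreasing there. Therefore
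$$\beta\ge e^{a/(2r)}\quad\text{on }[T-r,T]\subset[S,S+r_M].\tag{21}$$

*Step 2: the pulse switches the barrier off.* Let $t\in[S+9r_M,S+t_0]$. All inputs after $S$ contribute nonnegatively to $y(t)$. By (18) and (21),
$$y(t)\ge-C_0M+e^{a/(4r)}\ge B-C_0M>1 .$$
Thus $\beta=0$ on this interval. Put $\mu=\int_S^{S+9r_M}\beta$ and $M'=M+\mu$. By (17) and (21), $\mu\ge B$, so $\mu\ge M'/2$. Moreover $y(S+\ell)\ge h(\ell/2)\mu-C_0M$, which gives the stated bound for large $M_*$.

*Step 3: the output returns much faster.* Let
$$F(t)=F_S(t)+\int_S^{S+9r_M}h(t-s)\beta(s)\,ds .$$
For $t\in[S+t_0,S+t_0+10r_M]$, all lags $t-s$ lie in the range of (19), where $h$ decreases. Keeping only the pulse (21), we get
$$\dot F(t)\le C_0M-c_1r^\nu e^{a/(2r)}\le C_0M-B\le-1.\tag{22}$$
At $t=S+t_0+9r_M$, all lags are at least $t_0$, and those of the pulse are at least $t_0+r$. Hence
$$F(t)\le C_0M-c_1r^{\nu+1}e^{a/(2r)}<0.$$
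On the other hand, $F(S+t_0)=y(S+t_0)>1$. So $F(S')=1$ at a unique $S'$ between these two times.

The barrier stays off while $y>1$. Consequently $y=F$ on $[S+t_0,S']$, $F_{S'}=F$ and $m(S')=M'$. Since $r_{M'}\le r_M$, (22) gives the first condition in (20) at $S'$. The second follows from (19):
$$F(S'+r_{M'})\le1+C_0Mr_{M'}-c_1\mu\,r_{M'}^\nu\le2-\tfrac12c_1\sqrt{M'}\le-1,$$
where we used $M'\ge B$ and took $M_*$ large.

*Step 4: the upper bound.* Let $\phi=\phi_*$ and $y(S)=1$. On $[S,S+9r_M]$ we have $\dot y\ge\dot F_S\ge-C_0M$. Suppose $y(t)=\eta\le1/2$ at a point of this interval, and put $r'=\eta/(C_0M)$. Then $t-r'\ge S$, and $y\le2\eta$ on $[t-r',t]$. Hence $\phi_*(2\eta)\int_0^{r'}h\le1+C_0M$. By (17),
$$e^{1/(4\eta^2)}\le e+(1+C_0M)e^{2aC_0M/\eta}.$$
It follows that $1/\eta\le CM$. Thus $\beta\le e^{CM^2}$ on the whole interval, which bounds $M'$. ∎

### 4.4 Result on regulation and divergence

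**Theorem 2.** *Consider (1)–(3) with constant coefficients, the nominal law (9), and any barrier with $k_\phi=\infty$. Let Assumptions 1, 2 and 4 hold.*

1) *Suppose $g\ge0$, and either there is no tie or (12) holds. Then every solution satisfies (4).*

2) *Suppose $g$ takes a negative value and $d=e=0$. Then, for a nonempty open set of initial states, the solution is safe but*
$$\log^*\max_{0\le s\le t}y_1(s)\ge\frac t{t_0}-C,\qquad t\ge0.$$
*For $\phi=\phi_*$, the left side equals $t/t_0+O(1)$.*

*In particular, if there is no tie and $d=e=0$, all solutions are safely regulated at rate $\rho$ if and only if $g\ge0$.*

*Proof.* (1) By Lemmas 2 and 3, $y\ge\eta>0$. Hence $0\le\delta\le\phi(\eta)e^{-\rho t}$, and (11) gives (4).

(2) Take the states with $0<y_1(0)<1$ and $\|X(0)+v\mathbf e_2\|<2$ for some $v>v_*$. They form a nonempty open set. For the state $-\mathbf e_2$ we have $\dot f(0)=-1$. By linearity and continuity, $\dot f\le-v/2+2C_0$ on a fixed interval starting at $0$. Since $|m(0)-v|<2$, the time $S_0=0$ is a fast entry of size $M_0\ge M_*$ when $v_*$ is large.

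Lemma 4 produces fast entries $S_j$ of sizes $M_j$. After enlarging $M_*$,
$$M_{j+1}^{1/(4\nu)}\ge\exp\big(M_j^{1/(4\nu)}\big).$$
Thus $M_j\ge E_j$. It follows that $\sum_jr_{M_j}<\infty$ and $S_j=jt_0+O(1)$. For large $j$,
$$\max_{[0,S_j]}y_1\ge C^{-1}e^{-\rho S_j}E_j\ge E_{j-1},$$
which proves the lower bound.

For $\phi_*$, Lemma 4 gives $M_{j+1}^3\le\exp(M_j^3)$ for large $j$. Hence $M_j\le E_{j+j_0}$ for some $j_0$. Since $y_1\le C_0M_j$ on $[0,S_j]$, the upper bound follows. ∎

**Remark 2.** The constants in (4) depend on the initial state, and Lyapunov stability is not asserted. The barrier uses an exact, undelayed measurement and an unsaturated input, which can be very large.

## 5 Safe Regulation without Identification

### 5.1 Selection of design parameters

Let $\theta=(\varepsilon,\lambda,b,I_1,\dots,I_n)$ lie in a known compact set $\Theta$ on which $\varepsilon,b>0$. By Theorem 2, we need one linear law that gives $g\ge0$, with suitable poles, throughout $\Theta$.

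Fix $\rho<\kappa_1<\dots<\kappa_{n-1}$ and put $Q(s)=\prod_{i<n}(s+\kappa_i)$. The last non-overshooting coordinate of [1, 4] is $z_n=Q(d/dt)y_1$, a fixed linear combination of $y_1,\dots,y_n$. We use the backstepping kernel [2]
$$k_\gamma(x,\xi)=-\gamma x\,\frac{\mathcal I_1\big(\gamma\sqrt{x^2-\xi^2}\big)}{\sqrt{x^2-\xi^2}},$$
where $\mathcal I_1$ is the modified Bessel function, and set
$$\mathcal KX=\int_0^1k_\gamma(1,\xi)u(\xi,t)\,d\xi-N\cosh(\gamma)\,z_n.\tag{23}$$
For every $\theta$, the transformation $w=u-\int_0^xk_\gamma(x,\xi)u(\xi,t)\,d\xi$ turns (2), with $U=\mathcal KX+\delta$, into
$$w_t=\varepsilon w_{xx}+(\lambda-\varepsilon\gamma^2)w,\qquad w_x(0,t)=0,\qquad w(1,t)=\delta-N\cosh(\gamma)z_n,\tag{24}$$
and $w(0,t)=u(0,t)$.

**Lemma 5.** *If $N$ and then $\gamma$ are chosen large enough, then for every $\theta\in\Theta$ the law (23) satisfies Assumption 4, has no tie, and gives $g\ge0$.*

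*Proof.* See Appendix B. ∎

### 5.2 Results of the safe designs

**Theorem 3.** *Fix $\Theta$, $\rho\ge0$ and a barrier with $k_\phi=\infty$. Choose $\mathcal K$ as in Lemma 5, and let $|d(t)|\le Ce^{-\rho t}$ with an unknown constant.*

1) *The memoryless controller*
$$U=\mathcal KX+e^{-\rho t}\phi(e^{\rho t}y_1)$$
*achieves (4) for every $\theta\in\Theta$ and every initial state with $y_1(0)>0$. In addition, $\|u_x(\cdot,t)\|\le Ce^{-\rho t}$ for $t\ge2$.*

2) *If $\theta$ is known, there is an observer, driven only by $y_1$ and $U$, whose state can replace $X$ in this controller. Then (4) holds for every initial plant state with $y_1(0)>0$ and every initial observer state.*

*Proof.* (1) Lemma 5 and Theorem 2 give (4). By (13), $y$ is Lipschitz and bounded away from zero, so $\beta$ is Lipschitz. Heat smoothing over $[t-1,t]$ gives $|u(0,t)|\le Ce^{-\rho t}$ for $t\ge1$. Hence $w(1,t)$ and its time derivative are $O(e^{-\rho t})$ for $t\ge1$.

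The function $w-w(1,t)$ therefore solves the heat equation with homogeneous boundary conditions and an $L^2$ source of size $O(e^{-\rho t})$. Duhamel's formula over $[t-1,t]$ gives the same bound in $H^1$ for $t\ge2$. The inverse backstepping transformation is bounded on $H^1$, so the bound passes to $u$.

(2) The open-loop semigroup is compact for $t>0$. The eigenvalues with $\operatorname{Re}s\ge-\rho-1$ therefore have a finite-dimensional spectral subspace. No eigenvector has $y_1=0$, since this would force $Y=0$, then $u(0)=u_x(0)=0$, and then $u=0$. By the Hautus test, an output injection $\mathcal L$ in that subspace moves these eigenvalues to the left of $-\rho$. The remaining eigenvalues are unchanged, by triangularity. This is the classical modal observer [18].

Let $X_o$ be a copy of the plant with $d=0$, the same input $U$, and the injection $\mathcal L(y_{o,1}-y_1)$. The error $X_o-X$ does not depend on $U$ and is $O(e^{-\rho t})$. Theorem 2 applies with $e=\mathcal K(X_o-X)$. ∎

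## 6 Example

The criterion can be evaluated exactly for the backstepping law of [1, Section 3.2]. That transformation is valid for every ODE gain $K$. It gives
$$\hat g(s)=\frac{b}{Q_0(s)\cosh\sqrt{(s+c)/\varepsilon}}=\frac{C}{Q_0(s)}\prod_{j\ge0}\frac{\zeta_j}{s+\zeta_j},\qquad\zeta_j=c+\varepsilon\omega_j^2,$$
where $C>0$ and $Q_0$ is the assigned monic ODE polynomial. The product, and each of its tails, is the transform of a probability density.

The choice $Q_0=\prod_{i\le n}(s+\kappa_i)$ made in [1] gives real poles and $g\ge0$. Once $Me^{-ct}$ is replaced by a safe barrier, any positive gains therefore achieve (4) for $\rho<\min\{\kappa_1,\dots,\kappa_n,\zeta_0\}$.

Now take $n=2$, $\rho=0$, $d=e=0$ and $Q_0=(s+\alpha)^2+\omega^2$, with $\alpha,\omega>0$. Without the diffusion, the loop is $Q_0(d/dt)y_1=b\phi(y_1)$. All its solutions are bounded, because the energy
$$\tfrac12\dot y_1^2+\tfrac12(\alpha^2+\omega^2)y_1^2+b\int_{y_1}^\infty\phi$$
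is nonincreasing. With the diffusion and any safe barrier, all solutions are bounded if and only if
$$\alpha\ge c+\varepsilon\pi^2/4 .\tag{25}$$

Indeed, if $\alpha<\zeta_0$, the rightmost poles are nonreal. Then $g$ changes sign, and Theorem 2 gives tower-exponential growth. If $\alpha\ge\zeta_0$, then $1/((s+\zeta_0)Q_0)$ is the transform of
$$\frac{e^{-\zeta_0t}}{\omega}\int_0^te^{-(\alpha-\zeta_0)s}\sin(\omega s)\,ds\ge0 .$$
Hence $\dot g+\zeta_1g\ge0$. This gives $g>0$ and (12), even at the tie $\alpha=\zeta_0$.

Thus, for a fixed underdamped ODE design, raising the target decay rate $c$ of the actuator past the threshold (25) destroys global boundedness.

## 7 Conclusion and Future Work

A memoryless monotone barrier protects the distal output of the cascade exactly when $k_\phi=\infty$. Apart from ties between rightmost poles, a stabilizing linear loop tolerates such a barrier exactly when its impulse response is nonnegative, that is, when its step response is monotone. A non-overshooting nominal design is therefore necessary for this safety mechanism, and without it some solutions grow like a tower of exponentials.

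The case in which $g\ge0$, there is a tie, and (12) fails remains undecided. Two-sided constraints and noisy measurements are also left open.

## Appendix

### A Proof of Lemma 2

Let $\mathcal S$ be the open-loop semigroup and $\Gamma_0$ the open-loop state response to an impulse in $U$. Their closed-loop counterparts solve
$$\mathcal T=\mathcal S+\Gamma_0*\mathcal K\mathcal T,\qquad\Gamma=\Gamma_0+\Gamma_0*\mathcal K\Gamma,\tag{A.1}$$
and (11) follows by linearity. The singular Gronwall inequality gives $\|\Gamma(t)\|\le Ct^{-3/4}$ on $(0,1]$. For $t\ge1$, $\Gamma(t)=\mathcal T(t-1)\Gamma(1)$.

For $t>0$, the operator $\mathcal S(t)$ is compact, and $\mathcal T(t)-\mathcal S(t)$ is a norm-convergent integral of rank-one operators. So $\mathcal T(t)$ is compact. For such a semigroup, the spectrum of the generator consists of eigenvalues of finite multiplicity, finitely many in each right half-plane, and the growth bound is the supremum of their real parts [17, Sections IV.3 and V.3].

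An eigenvector with eigenvalue $s$ must be a multiple of
$$Y=b(1,s,\dots,s^{n-1})^\top,\qquad u=P(s)\cosh(qx).$$
Its boundary condition at $x=1$ is $\chi(s)=0$. Assumption 4 now gives item 1.

As in (7), the first two components of $\Gamma_0$ are comparable to $p_n$ and $p_{n-1}$ near zero. Since $p_j*|\mathcal K\Gamma|\le Ct^{1/4}p_j$, (A.1) gives item 2.

In the sector $|\arg s|\le3\pi/4$ we have $\operatorname{Re}q\ge C^{-1}|s|^{1/2}$ for large $|s|$. By the Cauchy–Schwarz inequality, the integral in (10) is $O(|e^q|(\operatorname{Re}q)^{-1/2})$. Therefore
$$\chi(s)=\tfrac12s^ne^q(1+o(1))$$
in this sector. The inversion contour for $b/\chi$ can thus be bent to follow the rays $\arg s=\pm3\pi/4$ at infinity. The resulting integral is analytic for $t>0$, which proves item 3.

Finally, let $-\sigma$ be the largest real part of a pole, and $m$ the largest multiplicity on that line. Shifting the vertical inversion contour past the line gives
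$$g(t)=t^{m-1}e^{-\sigma t}\big(Z(t)+o(1)\big),$$
where $Z$ is a nonzero real trigonometric polynomial. The same shift gives the corresponding expansion of $\dot g$. If all rightmost poles are nonreal, $Z$ has mean zero and $g$ takes negative values. So if $g\ge0$ and there is no tie, the only rightmost pole is real. Then $Z$ is a positive constant and $\dot g/g\to-\sigma$. This proves item 4. ∎

### B Proof of Lemma 5

Choose points $-\rho=x_0>x_1>\dots>x_{n-1}$ that strictly interlace the zeros of $Q$. For large $N$, the polynomial $\Pi=P+NbQ$ has sign $(-1)^j$ at $x_j$, for every $\theta\in\Theta$. It has sign $(-1)^n$ near $-\infty$. So $\Pi$ has $n$ simple real zeros below $-\rho$. Fix such an $N$, and choose $\sigma$ so that all these zeros exceed $-\sigma+1$. By compactness, the zeros are uniformly separated from each other and from $-\rho$.

By (24),
$$\hat g=\frac b{\cosh\gamma}\,\frac{\Phi}{\Delta},\qquad\Delta=P+NbQ\Phi,\qquad\Phi(s)=\frac{\cosh\gamma}{\cosh\sqrt{\gamma^2+q^2}}.$$
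Here $\Phi$ is the transform of $\varphi(t)=\cosh(\gamma)e^{(\lambda-\varepsilon\gamma^2)t}p(t)\ge0$. As $\gamma\to\infty$, $\Phi\to1$ locally uniformly in $s$. This limit and all estimates below are uniform in $\theta$.

For large $\gamma$, positivity of $\varphi$ gives $|\Phi(s)|\le\Phi(-\sigma)\le2$ on $\operatorname{Re}s\ge-\sigma$. Hence $|\Delta(s)|\ge|s|^n/2$ in this half-plane outside a fixed disk. By Rouché's theorem, $\Delta$ has exactly $n$ zeros $s_j$ there, one near each zero of $\Pi$. They are simple, and real by conjugation symmetry. Thus Assumption 4 holds and there is no tie.

Let $v_\gamma$ and $v_\infty$ be the inverse transforms of $1/\Delta$ and $1/\Pi$. Since $g$ is a positive multiple of $\varphi*v_\gamma$, it remains to prove $v_\gamma\ge0$.

*Small times.* The function $v_\gamma$ solves
$$P(d/dt)v_\gamma=-Nb\,\varphi*Q(d/dt)v_\gamma,$$
with $v_\gamma^{(n-1)}(0)=1$ and all lower derivatives zero. Since $\int\varphi\le2$, Gronwall's inequality bounds $v_\gamma^{(n)}$ on $[0,1]$ independently of $\gamma$. So $v_\gamma>0$ on a fixed interval $(0,t_1]$.

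*Large times.* Since $n\ge2$, moving the inversion contour to $\operatorname{Re}s=-\sigma$ gives
$$v_\gamma(t)=\sum_{j=1}^n\frac{e^{s_jt}}{\Delta'(s_j)}+O(e^{-\sigma t}),$$
uniformly in large $\gamma$. The coefficients converge to those of $v_\infty$, and the coefficient of the rightmost zero is positive. So $v_\gamma>0$ on a fixed interval $[t_2,\infty)$.

*Intermediate times.* The function $v_\infty$ is a convolution of real exponentials, so it has a positive lower bound on $[t_1,t_2]\times\Theta$. Dominated convergence in the inversion integral gives $v_\gamma\to v_\infty$ uniformly there. Hence $v_\gamma>0$ on $(0,\infty)$ for large $\gamma$. ∎
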